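\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\dv}{\operatorname{div}}

\title{Denoising Feedback Is Asymptotically Optimal\\ for Driftless Nonholonomic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion-based controllers steer a system by reversing a noising process, and no cost enters their design. We prove that the deterministic denoising feedback nevertheless becomes optimal as the noise level $\tau$ tends to zero. We consider smooth bracket-generating systems without drift, noised through their control channels, and targets that have compact support or a square-integrable density. The state space may be any bounded piecewise smooth domain with reflecting walls, or any connected manifold with a confining noise distribution. For a square-integrable target density $p_0$ and a quadratic noise schedule, the control energy $E(x)$ spent from the state $x$ satisfies
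\[
\int p_\tau^2\,e^{E/2\tau}\le\int p_0^2 ,
\]
where $p_\tau$ is the noised density. The constants do not depend on the dimension, the system or the obstacles. For both kinds of target, on any compact set of initial states, $E$ is within $\varepsilon$ of the minimum energy outside a set of measure at most $e^{-(\varepsilon-o(1))/2\tau}$. A saturated version of the controller is asymptotically time-optimal. A smooth error in the feedback, vanishing near the boundary, adds to the cost bound only its squared size and a divergence term. Abnormal minimizers and characteristic boundary points are allowed.
\end{abstract}

\noindent\textbf{Keywords:} diffusion models, nonholonomic systems, optimal feedback, heat kernel estimates.

\section{Introduction}

A feedback law has to bring a system to its goal, and it has to do so at a reasonable cost. For a nonholonomic vehicle among obstacles the second requirement is difficult. The value function is not smooth, optimal curves slide along the obstacles, and some optimal curves are abnormal extremals.

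Elamvazhuthi, Gadginmath and Pasqualetti \cite{EGP1} proposed to design feedback as one designs a denoising diffusion probabilistic model (DDPM). A forward process spreads the target distribution over the state space, and the controlled system retraces its densities backward. They proved that a controllable driftless system can do this, in the sense of the continuity equation, on a domain without characteristic boundary points. They also remarked that the noise scale affects the control effort, and asked for forward processes compatible with the dynamics. Such a process appears in their later work \cite{EGP2}, where the feedback is the derivative of the log-density along the control directions. This construction involves no objective function, and it leaves open how efficient the controller is.

We show that it is asymptotically as efficient as any controller can be. Let $D(x)$ be the length of the shortest collision-free admissible route from $x$ to the target set, so that $D(x)^2$ is the minimum control energy on the horizon $[0,1]$. The classical Davies--Gaffney estimate for the heat equation \cite{Dav,Gri} reads
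\begin{equation}\label{eq:DG}
\int p_\tau^2\,e^{D^2/2\tau}\le\int p_0^2 .
\end{equation}
Our main result is that \eqref{eq:DG} remains true, with the same constants, when the minimum energy $D^2$ is replaced by the energy $E\ge D^2$ that the denoising feedback actually spends. For small $\tau$ the density $p_\tau$ is at least $e^{-(D^2+o(1))/4\tau}$. The inequality therefore forces $E$ to be close to $D^2$ for all but exponentially few initial states.

\subsection{Related work}

\textbf{Diffusion-based control.} The closest works are \cite{EGP1,EGP2}. The second realizes the reverse process as a probability measure on closed-loop trajectories and proves convergence to the target; on bounded domains it assumes a non-characteristic boundary. These results concern feasibility. In \cite{E}, optimality is sought by building Pontryagin extremals into the noising process, which recovers the optimal controller for linear systems with convex costs.

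\textbf{Stochastic optimal control.} By Fleming's logarithmic transformation \cite{Fl}, the drift of the \emph{stochastic} reverse process is optimal for a noisy plant. Sub-Riemannian Schr\"odinger bridges, their small-noise limit, and their reflected version on non-characteristic domains are studied in \cite{AEG,Adu}. The deterministic reverse process has no noise and only half of that drift. At half gain the usual verification argument loses its dissipation term and gives no bound on the cost.

\textbf{Scores and distances.} The deterministic reverse process is the probability flow of \cite{Song}, and our schedule is the one advocated in \cite{Kar}. In Euclidean space, denoising is known to approximate projection onto the data \cite{PY}. Gradients of the heat kernel are also used to compute geodesic distance \cite{CWW}. For nonholonomic systems, L\'eandre's formula \cite{Le} gives the limit of $\tau\log p_\tau$, but not of its gradient. Asymptotics of the gradient are obtained in \cite{NS} away from abnormal minimizers and boundaries. Li--Yau inequalities, with constants depending on the space, have recently been proved in settings that include all Carnot groups \cite{LY}. Our argument uses no pointwise estimate of the score.

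\subsection{Contributions}

The results hold under Assumptions \ref{as:ctrl}--\ref{as:target} below. First, we prove that the denoising feedback has classical trajectories that avoid the walls and reach the target, for almost every initial state. Second, we prove the energy inequality, including a version for approximate scores (Theorem \ref{thm:main}). Third, we deduce that the feedback approaches the minimum energy and, after saturation, the minimum time (Theorem \ref{thm:opt} and Corollary \ref{cor:time}). Finally, for square-integrable targets we bound its excess cost over any smooth competing controller at every noise level, with explicit constants (Theorem \ref{thm:regret}).

\section{Problem setting and preliminary notions}

Let $\Omega$ be a connected smooth manifold without boundary, of dimension $n\ge2$. The main example is the open set of collision-free states of a robot. Consider
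\begin{equation}\label{eq:sys}
\dot x=\sum_{i=1}^m u_i\,g_i(x),\qquad x\in\Omega,
\end{equation}
with smooth bracket-generating vector fields $g_i$. We take the horizon to be $[0,1]$; other horizons follow by rescaling time. The control distance $d(x,y)$ is the infimum of $\int|u|\,dt$ over trajectories that join $x$ to $y$ inside $\Omega$. By the Chow--Rashevsky theorem it is finite and induces the topology of $\Omega$.

Fix a probability measure $\mu$ on $\Omega$ with a smooth positive density, called the \emph{noise distribution}. Densities and $L^2$ norms refer to $\mu$. Write $Y_i$ for differentiation along $g_i$, and $Y_i^*$ for its formal adjoint. For a function $\phi$ and an $\R^m$-valued function $v$, put
\[
\nabla\phi=(Y_1\phi,\dots,Y_m\phi),\qquad \dv v=-\sum_iY_i^*v_i,\qquad \Delta=\dv\nabla .
\]
Thus $\dv v$ is the divergence of $\sum v_ig_i$ with respect to $\mu$.

\subsection{Denoising diffusion through the control channels}

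Let $WH^1=\{\phi\in L^2:\nabla\phi\in L^2\}$. As in \cite{EGP1}, let $\A$ be the self-adjoint operator of the form $\int\nabla\phi\cdot\nabla\psi\,d\mu$ on $WH^1$. It is $-\Delta$ with the zero-flux boundary condition. Put $P_s=e^{-s\A}$, and let $k_s(x,y)$ be its kernel. This is the semigroup of the diffusion
\[
dX=-\sum_i(Y_i^*1)(X)\,g_i(X)\,ds+\sqrt2\sum_i g_i(X)\circ dW_i ,
\]
reflected at the walls. Only the semigroup is used in the proofs.

Given a target probability measure $\nu$, the forward densities are
\[
p_s(x)=\int k_s(x,y)\,d\nu(y),\qquad s>0 .
\]
They are smooth and positive, and $\partial_sp_s=\Delta p_s$. For a noise level $\tau>0$, define the schedule and the \emph{denoising feedback} by
\begin{equation}\label{eq:pi}
s(t)=\tau(1-t)^2,\qquad \pi(t,x)=2\tau(1-t)\,\nabla\log p_{s(t)}(x),\qquad 0\le t<1 .
\end{equation}
The reversed densities $q_t=p_{s(t)}$ then solve the closed-loop continuity equation
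\begin{equation}\label{eq:cont}
\partial_tq_t+\dv(q_t\pi)=0 .
\end{equation}

\subsection{The optimal control problem}

Let $S$ be the support of $\nu$ and let $D(x)=d(x,S)$. Then $D(x)^2$ is the infimum of $\int_0^1|u|^2dt$ over controls that steer $x$ to $S$ inside $\Omega$. Likewise, $D(x)$ is the infimum of the arrival time under the constraint $|u|\le1$. For a given feedback, write
\[
E(x)=\int_0^1|u(t,x(t))|^2\,dt
\]
for the energy of the closed-loop trajectory from $x$.

\begin{problem}\label{prob}
Does the feedback \eqref{eq:pi} steer \eqref{eq:sys} to $S$ without leaving $\Omega$? If so, how does $E$ compare with $D^2$, and what is lost when the score is only approximated?
\end{problem}

\section{Algorithms for DDPM-based control}

We analyze two implementations of \eqref{eq:pi}.

\medskip
\noindent\textbf{Algorithm 1 (fixed horizon).}
\begin{enumerate}
\item Run the forward process from $\nu$ up to time $\tau$.
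\item Compute or estimate the score $\nabla\log p_s$ for $0<s\le\tau$.
\item Insert the result in \eqref{eq:pi} and apply it to \eqref{eq:sys}.
\end{enumerate}

The applied feedback has the form $u=\pi+w$, where $w$ is the error. We call $w$ \emph{admissible} if it is smooth on $[0,1)\times\Omega$, vanishes for $x$ outside some compact subset of $\Omega$, and has finite size
\begin{equation}\label{eq:delta}
\delta=\int_0^1\Big(\sup_x|w(t,x)|^2+2\tau(1-t)\sup_x\big(\dv w(t,x)\big)_-\Big)\,dt .
\end{equation}
Here $a_-=\max(-a,0)$. The support condition prevents the error from pushing trajectories through a wall. No bound below depends on the compact set.

\medskip
\noindent\textbf{Algorithm 2 (bounded actuators).} Use the exact score, treat $s$ as a state of the controller, and run
\begin{equation}\label{eq:sat}
u=\frac{\nabla\log p_s(x)}{\sqrt{1+|\nabla\log p_s(x)|^2}},\qquad
\dot s=-\frac1{\sqrt{1+|\nabla\log p_s(x)|^2}},\qquad s(0)=\tau,
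\end{equation}
until $s=0$. This controller is smooth for $s>0$ and satisfies $|u|<1$.

\begin{remark}[Initial distribution]
The initial state need not be drawn from $p_\tau\mu$. This matters because, for small $\tau$, that law is concentrated near the target. We prove arrival at $S$ from almost every state. The terminal law is asserted to be $\nu$ when $w=0$ and the initial law is $p_\tau\mu$.
\end{remark}

\section{Theoretical Analysis and Results}

The following assumptions are in force throughout this section. All proofs are in Appendix \ref{app}.

\begin{assumption}[Controllability]\label{as:ctrl}
The fields $g_i$ and their iterated Lie brackets span the tangent space at every point.
\end{assumption}

\begin{assumption}[Domain]\label{as:dom}
One of the following holds.
\begin{enumerate}
\item[(i)] \emph{Reflecting walls.} $\Omega$ is a relatively compact open subset of a manifold. The fields and the density of $\mu$ extend smoothly to a neighborhood of $\overline\Omega$, where the density is positive and Assumption \ref{as:ctrl} holds. Outside a closed set $\Sigma\subset\partial\Omega$ of $\sigma$-finite $(n-2)$-dimensional Hausdorff measure, $\partial\Omega$ is a $C^\infty$ hypersurface with $\Omega$ locally on one side.
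\item[(ii)] \emph{Confining noise distribution.} There are $\chi_j\in C_c^\infty(\Omega;[0,1])$ with $\chi_j\to1$ and $\nabla\chi_j\to0$ in $L^2$.
\end{enumerate}
\end{assumption}

Case (i) permits edges and corners. It also permits \emph{characteristic points}, where every $g_i$ is tangent to the wall. Case (ii) holds for every $\mu$ on a closed manifold, and on $\R^n$ when the fields grow at most linearly. On an arbitrary $\Omega$ it holds for a suitable $\mu$: take a smooth proper function $h\ge0$, choose $\mu$ with $\nabla h\in L^2$, and let $\chi_j$ be a fixed cutoff function of $h/j$.

\begin{assumption}[Target]\label{as:target}
Either $\nu=p_0\mu$ with $p_0\in L^2$, or $\nu$ has compact support in $\Omega$.
\end{assumption}

The second alternative includes point targets and empirical measures. The analytic input is the following inequality for the forward process.

\begin{lemma}[Exponential bound on the time derivative]\label{lem:key}
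For every nonnegative, nonzero $\phi\in L^2$ and every $s>0$,
\[
\int(P_s\phi)^2\exp\big(2s\,\partial_s\log P_s\phi\big)\,d\mu\le\int\phi^2\,d\mu .
\]
\end{lemma}

Combined with an exact identity along closed-loop trajectories, it gives our main result.

\begin{theorem}[Energy inequality]\label{thm:main}
Let $\tau>0$, and apply $u=\pi+w$ with an admissible error of size $\delta$.
\begin{enumerate}
\item[(a)] For almost every initial state $x$, the closed-loop solution exists in $\Omega$ on $[0,1)$. It satisfies $D(x(t))\to0$ as $t\to1$, and $D(x)^2\le E(x)<\infty$.
\item[(b)] If $w=0$ and $x(0)\sim p_\tau\mu$, then $x(t)\sim p_{s(t)}\mu$ for all $t<1$. The limit $x(1)$ exists almost surely and has law $\nu$.
\item[(c)] If $\nu=p_0\mu$ with $p_0\in L^2$, then
\begin{equation}\label{eq:main}
\int p_\tau^2\,\exp\Big(\frac{E-\delta}{2\tau}\Big)\,d\mu\le\int p_0^2\,d\mu .
\end{equation}
\item[(d)] For either kind of target there are constants $C,k$, independent of $\tau$ and $w$, such that for all $\theta\in(0,\frac12)$,
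\begin{equation}\label{eq:theta}
\int\Big[p_\tau^2\,\exp\Big(\frac{(1-2\theta)E-(1+2\theta)\delta}{2\tau}\Big)\Big]^{\frac1{1+\theta}}d\mu\le C\Big(1+\frac1{\theta\tau}\Big)^k .
\end{equation}
\end{enumerate}
\end{theorem}

By \eqref{eq:main} and Markov's inequality, outside a set of initial states of $\mu$-measure at most $\alpha$,
\[
E(x)\le-4\tau\log p_\tau(x)+\delta+2\tau\log\big(\|p_0\|_2^2/\alpha\big).
\]
The log-likelihood of the initial state therefore bounds the cost. The error enters additively, with no Gr\"onwall factor. The next theorem answers Problem \ref{prob}.

\begin{theorem}[Asymptotic optimality]\label{thm:opt}
For each $\tau$, let $E_\tau$ be the energy of Algorithm 1 with an admissible error of size $\delta_\tau$. Suppose $\limsup_{\tau\to0}\delta_\tau\le\delta<\infty$. Then for every compact $K\subset\Omega$ and every $\varepsilon>0$,
\begin{equation}\label{eq:ld}
\limsup_{\tau\to0}\ 2\tau\log\mu\big\{x\in K:\ E_\tau(x)\ge D(x)^2+\delta+\varepsilon\big\}\le-\varepsilon .
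\end{equation}
If $\delta=0$, then $E_\tau\to D^2$ in $L^1(K)$, and in probability under every absolutely continuous initial law.
\end{theorem}

\begin{corollary}[Minimum time]\label{cor:time}
For almost every $x$, Algorithm 2 stops at a point of $S$ at a finite time $T_\tau(x)\ge D(x)$. For every compact $K\subset\Omega$ and $\varepsilon>0$ there is $c>0$ such that, for all small $\tau$,
\[
\mu\{x\in K:\ T_\tau(x)\ge D(x)+\varepsilon\}\le e^{-c/\tau}.
\]
\end{corollary}

At a fixed noise level, the denoising feedback can be compared with any other smooth controller.

\begin{theorem}[Excess cost at finite noise]\label{thm:regret}
Let $\nu=p_0\mu$ with $p_0\in L^2$, and put $\hat p=p_0^2/\|p_0\|_2^2$. Let $v$ be a smooth feedback, and let $\rho\in C_c^\infty([0,1]\times\Omega)$ be a path of probability densities with $\partial_t\rho+\dv(\rho v)=0$. Then for every $\tau>0$, Algorithm 1 with an admissible error of size $\delta$ satisfies
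\[
\int E\rho_0\,d\mu\le\int_0^1\!\!\int|v|^2\rho_t\,d\mu\,dt+\delta+2\tau\,\mathrm{KL}(\rho_1|\hat p)+\tau^2\int_0^1\!\!\int_{\rho_t>0}\frac{|\nabla\rho_t|^2}{\rho_t}\,d\mu\,dt .
\]
\end{theorem}

Here $\mathrm{KL}(\rho_1|\hat p)=\int\rho_1\log(\rho_1/\hat p)\,d\mu$. If $\nu$ is $\mu$ conditioned on a set, then $\hat p=p_0$.

\begin{remark}[The exponent is sharp]
Let $S\ne\Omega$, $w=0$ and $c>\frac12$. Since $E\ge D^2$, Lemma \ref{lem:var} gives $\int p_\tau^2e^{cE/\tau}d\mu\to\infty$ as $\tau\to0$. So the factor $\frac12$ in \eqref{eq:main} cannot be increased for any such system and target.
\end{remark}

\section{Examples}

\subsection{A five-dimensional system and the unicycle}

The first test system of \cite{EGP1} is
\[
\dot x_1=u_1,\quad\dot x_2=u_2,\quad\dot x_3=x_2u_1,\quad\dot x_4=x_3u_1,\quad\dot x_5=x_4u_1
\]
on $(-4,4)^5$. The domain has corners, and the face $x_3=4$ is characteristic where $x_2=0$. The segments parallel to the $x_2$-axis are abnormal minimizers. Assumptions \ref{as:ctrl} and \ref{as:dom}(i) hold with $\mu$ uniform, so our results apply.

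Now take the unicycle on $O\times S^1$, where $O\subset\R^2$ is a bounded connected region with smooth or polygonal walls. Every wall has characteristic points, namely the states with heading parallel to it. Assumption \ref{as:dom}(i) holds again. The denoising feedback thus produces nearly shortest collision-free maneuvers, with length measured by $\int|u|\,dt$.

\subsection{The role of the hypotheses}

\emph{The forward process.} The isotropic noise used in \cite{EGP1} behaves differently.

\begin{proposition}\label{prop:iso}
Let $\Omega\subset\R^n$ be a bounded $C^2$ domain, let the $g_i$ be smooth on $\R^n$, and suppose they do not span $\R^n$ at some $x_0\in\Omega$. Let $\sigma(t)>0$ decrease continuously to $0$ as $t\to1$. Suppose a random trajectory of \eqref{eq:sys} has, at each time $t<1$, the law at time $\sigma(t)$ of reflected Brownian motion started at $x_0$. Then $\mathbb E\int_0^1|u|^2dt=\infty$.
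\end{proposition}

\emph{Drift.} For $\dot x_1=x_2$, $\dot x_2=u$ and $\nu=\delta_0$, put $r=1-t$. The analogous forward process is $dX_1=-X_2\,dr$, $dX_2=\sqrt{4\tau r}\,dW$. Its Gaussian score gives the feedback $-6x_1/r^2-3x_2/r$ for every $\tau$. The minimum-energy feedback is $-6x_1/r^2-4x_2/r$. So Theorem \ref{thm:opt} does not extend to systems with drift.

\emph{Exceptional states.} On a round sphere with full actuation and a point target, the score vanishes at the antipode by symmetry. Hence ``almost every'' cannot be replaced by ``every''.

\section{Conclusion}

For driftless systems under Assumptions \ref{as:ctrl}--\ref{as:target}, the energy of a denoising trajectory obeys the same integrated Gaussian bound as the minimum energy, with a small loss for singular targets. As a result, reversing a weak diffusion solves the minimum-energy and minimum-time problems asymptotically, in the presence of obstacles and abnormal minimizers. We have not studied the cost of learning the score. For small $\tau$ the error \eqref{eq:delta} must be small at states that the forward process rarely visits, and achieving this from samples is a natural next question.

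\appendix
\section{Analysis}\label{app}

We use four known facts.

\begin{enumerate}
\item[(F1)] \emph{Subellipticity} \cite{Ho}. Near a point where Assumption \ref{as:ctrl} holds, there is $\epsilon_0\in(0,1]$ such that $\|\phi\|_{H^{\epsilon_0}}\le C(\|\phi\|_2+\|\nabla\phi\|_2)$ for all $\phi$ supported there. On a compact subset of $\Omega$, each $C^l$ norm of $\phi$ is bounded by finitely many norms $\|\A^j\phi\|_2$. Consequently $k_s$ and $p_s$ are smooth, and Assumption \ref{as:target} gives
\begin{equation}\label{eq:L2}
1\le\|p_s\|_2^2\le C(1+1/s)^k .
\end{equation}
They are positive by the strong maximum principle \cite{Bony}.

\item[(F2)] \emph{The semigroup} (see \cite{Ou}). The chain rule holds in $WH^1$. The operators $P_s$ are symmetric, preserve positivity, and satisfy $P_s1=1$. The kernel $k_s$ dominates the Dirichlet heat kernel of each relatively compact open subset of $\Omega$.

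\item[(F3)] \emph{L\'eandre's formula} (\cite{Le}, in the localized form of \cite[Theorem 1]{NS}). Every point has neighborhoods $U\Subset U'\Subset\Omega$ such that the Dirichlet heat kernel of $U'$ satisfies $4s\log k_s^{U'}\to-d^2$ uniformly on $U\times U$ as $s\to0$. The cited theorem assumes completeness, which can be arranged by modifying the structure away from $\overline{U'}$.

\item[(F4)] \emph{Capacity} \cite[Chapter 2]{HKM}. A compact set of $\sigma$-finite $(n-2)$-dimensional Hausdorff measure has zero $H^1$ capacity. That is, there are smooth $\alpha_j$ with values in $[0,1]$, each vanishing near the set, with $1-\alpha_j\to0$ in the ordinary Sobolev space $H^1$.
\end{enumerate}

Note also that $p_s\mu\to\nu$ weakly as $s\to0$. Indeed, these are probability measures, and $\|P_s\phi-\phi\|_\infty\le s\|\Delta\phi\|_\infty$ for $\phi\in C_c^\infty(\Omega)$.

\subsection{The forward process}

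The next proof uses the conserved energy of a Schr\"odinger bridge, an idea familiar from the study of the entropic cost; see \cite{CT}.

\begin{proof}[Proof of Lemma \ref{lem:key}]
First let $\phi$ and $\psi$ be measurable functions with values in a compact subinterval of $(0,\infty)$. Put $p=P_s\phi$ and $\dot p=-\A p$. For $0\le a\le s$ define
\[
F=P_a\phi,\qquad G=P_{s-a}\psi,\qquad\Psi(a)=\int\Gamma(F,G)\,d\mu,\qquad\Gamma(F,G)=FG\log\frac GF .
\]
The functions $F,G$ take values in the same interval. As $L^2$-valued maps of $a$, they are continuous on $[0,s]$ and smooth on $(0,s)$, where they lie in the domain of $\A$. By the chain rule, $\Gamma_F(F,G)$ and $\Gamma_G(F,G)$ lie in $WH^1$. Hence
\[
\Psi'=\int\big(-\nabla\Gamma_F\cdot\nabla F+\nabla\Gamma_G\cdot\nabla G\big)\,d\mu .
\]
The mixed terms cancel, while $\Gamma_{FF}=-G/F$ and $\Gamma_{GG}=F/G$. Therefore
\[
\Psi'=\int\Big(\frac GF|\nabla F|^2+\frac FG|\nabla G|^2\Big)d\mu\ge-2\int\nabla F\cdot\nabla G\,d\mu=2\int\psi\,\dot p\,d\mu .
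\]
The last equality uses the symmetry of $P_{s-a}$. From $\log y\le y-1$ we also get
\[
-\Psi(0)=\int\phi\,P_s\psi\,\log\frac{\phi}{P_s\psi}\,d\mu\le\int\phi^2\,d\mu-\int p\psi\,d\mu .
\]
Integrating over $a\in[0,s]$ gives
\[
\int\Big(2s\,\psi\dot p-p\psi\log\frac\psi p+p\psi\Big)d\mu\le\int\phi^2\,d\mu .
\]
Let $h=2s\dot p/p$, let $h_j$ be its truncation to $[-j,j]$, and choose $\psi=pe^{h_j}$. The integrand becomes
\[
p^2e^{h_j}(1+h-h_j)\ge p^2e^{h_j}-e^{-j}p^2|h| .
\]
Since $p^2h$ is integrable, Fatou's lemma yields $\int p^2e^h\,d\mu\le\int\phi^2\,d\mu$.

For general $\phi$, apply this to $\phi_j=\min(\phi,j)+1/j$. Then $P_s\phi_j\to P_s\phi$ and $\A P_s\phi_j\to\A P_s\phi$ in $L^2$, and almost everywhere along a subsequence. As $P_s\phi>0$, Fatou's lemma completes the proof.
\end{proof}

\subsection{Trajectories do not reach the boundary}

The weak zero-flux condition controls only the net flux through a wall. To keep individual trajectories inside, we need to control its absolute value. In case (i), let $z$ be the signed distance to $\partial\Omega$ in an auxiliary Riemannian metric, positive in $\Omega$. The next lemma follows the method of Kohn and Nirenberg \cite{KN}.

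\begin{lemma}\label{lem:bdry}
Under Assumption \ref{as:dom}(i), every non-characteristic point of $\partial\Omega\setminus\Sigma$ has a neighborhood $U$, and constants $C,l$, such that
\[
\|\nabla z\cdot\nabla\phi\|_{L^2(U\cap\{0<z<\eta\})}\le C\eta\sum_{j\le l}\|\A^j\phi\|_2
\]
for all small $\eta$ and all $\phi\in\mathcal D:=\bigcap_j\operatorname{Dom}(\A^j)$.
\end{lemma}

\begin{proof}
Near the point, $\nabla z\ne0$. Put
\[
X_0=|\nabla z|^{-2}\sum_i(Y_iz)Y_i,\qquad X_i=|\nabla z|^{-1}\big(Y_i-(Y_iz)X_0\big)\quad(1\le i\le m).
\]
Then $X_0z=1$ and $X_iz=0$ for $i\ge1$. Moreover $\nabla\phi\cdot\nabla v=|\nabla z|^2\sum_{i\ge0}X_i\phi\,X_iv$. Choose coordinates $(z,y)$ with $X_0=\partial_z$, so that the other $X_i$ differentiate only in $y$.

Let $(\cdot,\cdot)$ be the Lebesgue inner product on $\{z>0\}$, and let $|\cdot|_\sigma$ be the norm of $L^2_z(H^\sigma_y)$. Let $W$ consist of the elements of $WH^1$ supported in a fixed small coordinate patch; they need not vanish at $z=0$. For smooth positive functions $b,c$ we have
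\begin{equation}\label{eq:weak}
Q(\phi,v):=\sum_{i\ge0}(bX_i\phi,X_iv)=(c\A\phi,v),\qquad\phi\in\mathcal D,\ v\in W .
\end{equation}

\emph{Step 1: $|v|_\epsilon\le C\|v\|_{WH^1}$ on $W$, with $\epsilon=\epsilon_0/3$.} Normalize $\|v\|_{WH^1}=1$. Integration in $z$ gives $\|v\|_{L^2(0<z<\eta)}\le C\eta^{1/2}$. Fix a smooth $\beta:\R\to[0,1]$ equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. Then $|v-\beta(z/\eta)v|_0\le C\eta^{1/2}$, and (F1) gives $|\beta(z/\eta)v|_{\epsilon_0}\le C\eta^{-1/2}$. So the part of $v$ with $y$-frequencies above $\lambda\ge1$ has $L^2$ norm at most $C(\eta^{1/2}+\lambda^{-\epsilon_0}\eta^{-1/2})$. Take $\eta=\lambda^{-\epsilon_0}$ and sum over dyadic $\lambda$.

\emph{Step 2: regularity in $y$.} We claim that for $\sigma=\epsilon,2\epsilon,\dots$ and every cutoff $\zeta$ supported in the patch, the quantity
\[
|\zeta\phi|_\sigma+\sum_i|\zeta X_i\phi|_{\sigma-\epsilon}
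\]
is bounded by finitely many norms $\|\A^j\phi\|_2$, for all $\phi\in\mathcal D$. Step 1 gives the case $\sigma=\epsilon$. Assume the claim for $\sigma$, and note that it applies to $\A\phi$ too.

Let $\psi=\zeta\phi$ and $\Theta=\zeta_1(1-\Delta_y)^{\sigma/2}J\zeta_1$. Here $\zeta_1$ is a cutoff equal to $1$ near the support of $\zeta$, and $J$ is an even mollifier in $y$. The operator $\Theta$ is symmetric and preserves $W$. Uniformly in $J$, the operators $\Theta$ and $[X_i,\Theta]$ have order $\sigma$ in $y$, and $[b,\Theta]$ has order $\sigma-1$. Put $v=\Theta\psi$. Commuting and using \eqref{eq:weak}, we obtain, with sums over $i$ understood,
\begin{align*}
Q(v,v)&=(b[X_i,\Theta]\psi,X_iv)+([b,\Theta]X_i\psi,X_iv)+(bX_i\psi,[\Theta,X_i]v)+Q(\psi,\Theta v),\\
Q(\psi,\Theta v)&=(c\zeta\A\phi,\Theta v)+(b\phi X_i\zeta,X_i\Theta v)-(bX_i\phi\,X_i\zeta,\Theta v).
\end{align*}
By the inductive hypothesis, each of the six inner products is at most $C_\phi(|v|_\epsilon+\sum_i|X_iv|_0)$. Here $C_\phi$ is bounded by finitely many $\|\A^j\phi\|_2$. Also $|v|_0\le C_\phi$. Step 1 now bounds $|v|_\epsilon+\sum_i|X_iv|_0$ by a multiple of $C_\phi$, uniformly in $J$. Removing the mollifier bounds $|\psi|_{\sigma+\epsilon}$ and $|X_i\psi|_\sigma$, which proves the claim.

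\emph{Step 3.} Take $\sigma\ge2$. Equation \eqref{eq:weak} then bounds $\partial_z(b\,\partial_z\phi)$ in $L^2$ near the point, and shows that $b\,\partial_z\phi$ has zero trace at $z=0$. Integration in $z$ gives $\|\partial_z\phi\|_{L^2(U\cap\{0<z<\eta\})}\le C_\phi\eta$. Finally, $\nabla z\cdot\nabla\phi=|\nabla z|^2\partial_z\phi$.
\end{proof}

\begin{lemma}\label{lem:cut}
Let $0<a<\tau$. There are $\chi_j\in C_c^\infty(\Omega;[0,1])$ such that $\chi_j\to1$ in $L^2$, $\nabla\chi_j\to0$ in $L^2_{\rm loc}(\Omega)$, and
\[
\sup_{a\le s\le\tau}\int|\nabla\chi_j\cdot\nabla p_s|\,d\mu\to0 .
\]
\end{lemma}

\begin{proof}
The norms $\|\nabla p_s\|_2$ and $\|\A^jp_s\|_2$ are bounded on $[a,\tau]$. Case (ii) thus follows from the Cauchy--Schwarz inequality.

In case (i) we first show that the characteristic set is small, as in \cite{De}. Let $x_0\in\partial\Omega\setminus\Sigma$ be characteristic, and put $h_i=Y_iz|_{\partial\Omega}$. Suppose all $h_i$ vanish to infinite order at $x_0$. Then each $g_i$ is the sum of a field tangent to $\partial\Omega$ and a field vanishing to infinite order at $x_0$. Such sums are closed under brackets, which contradicts Assumption \ref{as:ctrl}. So some partial derivative of some $h_i$, possibly of order zero, vanishes at $x_0$ and has nonzero differential there. The characteristic points therefore lie in countably many submanifolds of dimension $n-2$.

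Their union with $\Sigma$ is compact. Take the functions $\alpha_j$ of (F4) for this set, and let $\chi_j=\alpha_j\,\beta(z/\eta_j)$. For small $\eta_j$ this function belongs to $C_c^\infty(\Omega)$, and
\[
|\nabla\chi_j\cdot\nabla p_s|\le|\nabla\alpha_j||\nabla p_s|+C\eta_j^{-1}\alpha_j\mathbf 1_{\{z<\eta_j\}}|\nabla z\cdot\nabla p_s| .
\]
The integral of the first term tends to zero. For fixed $j$, cover $\partial\Omega\cap\operatorname{supp}\alpha_j$ by finitely many neighborhoods from Lemma \ref{lem:bdry}. The integral of the second term is then at most $C_j\eta_j^{1/2}$. Choose $\eta_j\to0$ fast enough.
\end{proof}

Let $\Phi_t$ be the local flow of the feedback $u=\pi+w$. Let $t^*(x)\le1$ be the lifetime of the trajectory from $x$, and let $J_t$ be the Jacobian of $\Phi_t$ with respect to $\mu$. Along a trajectory, $\frac d{dt}\log J_t=\dv u$. With \eqref{eq:cont} this gives
\begin{equation}\label{eq:R}
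q_t(\Phi_t)\,J_t=q_0\,e^{R_t},\qquad R_t=\int_0^t\big(\dv w+w\cdot\nabla\log q_{t'}\big)(t',\Phi_{t'})\,dt' .
\end{equation}
Since $\Phi_t$ is injective, every measurable $h\ge0$ satisfies
\begin{equation}\label{eq:cv}
\int_{\{t^*>t\}}h(\Phi_t)\,J_t\,d\mu\le\int h\,d\mu .
\end{equation}

\begin{lemma}\label{lem:flow}
We have $t^*=1$ almost everywhere. If $w=0$, then $\Phi_t$ maps $q_0\mu$ to $q_t\mu$.
\end{lemma}

\begin{proof}
Fix $0<b<1$. Since $w$ has compact support in $x$, we have $|R_t|\le C_b$ for $t\le b$. Take the $\chi_j$ of Lemma \ref{lem:cut} with $a=s(b)$. If $t^*(x)\le b$, the trajectory leaves every compact set, so
\[
\chi_j(x)\le\int_0^{t^*(x)}|u\cdot\nabla\chi_j|(t,\Phi_tx)\,dt .
\]
By \eqref{eq:R} and \eqref{eq:cv},
\[
\int_{\{t^*\le b\}}\chi_jq_0\,d\mu\le e^{C_b}\int_0^b\!\!\int\big(2\tau|\nabla q_t\cdot\nabla\chi_j|+q_t|w||\nabla\chi_j|\big)\,d\mu\,dt\to0 .
\]
Hence $\{t^*\le b\}$ is a null set. If $w=0$, the same two formulas show that the image of $q_0\mu$ is at most $q_t\mu$. Both are probability measures, so they are equal.
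\end{proof}

\subsection{The energy inequality}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\theta=0$ for (c), and $\theta\in(0,\frac12)$ for (d). Write $r=1-t$, $s=\tau r^2$ and $f=\log p_s$.

\emph{Step 1: an identity along trajectories.} Let $t^*(x)=1$, and put
\[
F_t=\log q_t(\Phi_tx),\qquad Z_t=2F_t+(1+\theta)\log J_t .
\]
By \eqref{eq:R}, $Z_t=(1-\theta)F_t+(1+\theta)(F_0+R_t)$. Since $r\nabla f=\pi/2\tau$,
\[
r\dot F=-2s\,\partial_sf+\frac{\pi\cdot u}{2\tau},\qquad r\dot R=r\dv w+\frac{\pi\cdot w}{2\tau}.
\]
Because $\pi=u-w$, we have $\pi\cdot((1-\theta)u+(1+\theta)w)=|u|^2-|w|^2-\theta|u-w|^2$. Therefore
\begin{equation}\label{eq:id}
\frac d{dt}(rZ)+Z+2(1-\theta)s\,\partial_sf=\frac{|u|^2-|w|^2-\theta|u-w|^2}{2\tau}+(1+\theta)\,r\dv w .
\end{equation}
Fix $b<1$ and let $E_b=\int_0^b|u|^2dt$. Define
\[
H_t=Z_t+2(1-\theta)s\,(\partial_sf)(\Phi_tx)\quad(t<b),\qquad H_t=Z_b\quad(b\le t\le1).
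\]
Integrate \eqref{eq:id} over $[0,b]$. Using $Z_0=2\log p_\tau$, the bound $|u-w|^2\le2|u|^2+2|w|^2$, and \eqref{eq:delta}, we get
\begin{equation}\label{eq:path}
2\log p_\tau(x)+\frac{(1-2\theta)E_b(x)-(1+2\theta)\delta}{2\tau}\le\int_0^1H_t(x)\,dt .
\end{equation}

\emph{Step 2: integration over initial states.} For $t<b$,
\[
e^{H_t/(1+\theta)}=M_s(\Phi_t)^{1/(1+\theta)}J_t,\qquad M_s=p_s^2\,e^{2(1-\theta)s\,\partial_sf}.
\]
Lemma \ref{lem:key}, applied to $\phi=p_{\theta s}$ at time $(1-\theta)s$, gives $\int M_s\,d\mu\le\|p_{\theta s}\|_2^2$. By \eqref{eq:cv} and H\"older's inequality,
\[
\int e^{H_t/(1+\theta)}\,d\mu\le m_t^{1/(1+\theta)},\qquad m_t=\|p_{\theta s(t)}\|_2^2 .
\]
For $t\ge b$ the same bound holds with $m_t=\|p_{s(b)}\|_2^2$. Apply Jensen's inequality in $t$ to $(H_t-\log m_t)/(1+\theta)$, and then integrate in $x$. This gives
\begin{equation}\label{eq:jensen}
\int\exp\Big(\frac1{1+\theta}\int_0^1H_t\,dt\Big)d\mu\le\exp\Big(\frac1{1+\theta}\int_0^1\log m_t\,dt\Big).
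\end{equation}
Combine \eqref{eq:path} with \eqref{eq:jensen}, and let $b\to1$ by monotone convergence.

If $\theta=0$, then $m_t\le\|p_0\|_2^2$ for all $t$, and (c) follows. If $\theta>0$, then \eqref{eq:L2} gives $(1-b)\log\|p_{s(b)}\|_2^2\to0$ and
\[
\int_0^1\log\|p_{\theta\tau r^2}\|_2^2\,dr\le\log C+2k+k\log\Big(1+\frac1{\theta\tau}\Big).
\]
This proves (d). In particular, $E<\infty$ almost everywhere.

\emph{Step 3: arrival when $w=0$.} Let $x(0)\sim q_0\mu$, a law equivalent to $\mu$. A trajectory of finite energy has finite length, so it converges in the metric completion of $(\Omega,d)$. By Lemma \ref{lem:flow} its law at time $t$ is $q_t\mu$, which tends weakly to $\nu$. The limit therefore has law $\nu$, and lies in $S$ almost surely. This proves (b), and shows that $E\ge D^2$ when $w=0$.

Now use (d) with $w=0$, $\theta=\frac14$ and noise level $s\le1$. It gives $\int p_s^{8/5}e^{D^2/5s}d\mu\le Cs^{-k}$. By H\"older's inequality, for every $\eta>0$,
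\begin{equation}\label{eq:tail}
\int_{\{D\ge\eta\}}p_s\,d\mu\le Cs^{-k}e^{-\eta^2/8s}.
\end{equation}

\emph{Step 4: arrival in general.} On $\{E\le N\}$, formula \eqref{eq:R} and the Cauchy--Schwarz inequality give
\[
-R_t\le\frac1{2\tau r}\Big(\delta+\int_0^t|w||u-w|\,dt'\Big)\le\frac{C_N}r,
\]
where $C_N$ depends on $N$, $\tau$ and $\delta$. Let $x(0)\sim q_0\mu$. By \eqref{eq:R}, \eqref{eq:cv} and \eqref{eq:tail}, as $t\to1$,
\[
\mathbb P\big(E\le N,\ D(x(t))\ge\eta\big)\le C(\tau r^2)^{-k}\exp\Big(\frac{C_N}r-\frac{\eta^2}{8\tau r^2}\Big)\to0 .
\]
Since $D$ is $1$-Lipschitz and the trajectory has finite length, $D(x(t))$ has a limit almost surely. By the last estimate this limit is zero. Thus $D(x)\le\int_0^1|u|\,dt\le E(x)^{1/2}$, which completes (a).
\end{proof}

\subsection{Optimality}

The next lemma is a standard consequence of (F3).

\begin{lemma}\label{lem:var}
For every compact $K\subset\Omega$, $\ \liminf_{\tau\to0}\inf_K\,(4\tau\log p_\tau+D^2)\ge0$.
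\end{lemma}

\begin{proof}
Fix $x\in K$ and $\varepsilon>0$. Take a trajectory in $\Omega$ from $x$ to $S$ of length $L\le D(x)+\varepsilon$. Divide it into $N$ arcs of equal length, with endpoints $x=x_0,\dots,x_N\in S$. For large $N$, each pair $x_{j-1},x_j$ lies in one of the neighborhoods $U$ of (F3). Choose balls $B_j$ around $x_j$, of radius at most $\varepsilon/N$, so small that $B_{j-1}\cup B_j$ lies in that neighborhood. The semigroup property with time steps $\tau/N$, together with (F2) and (F3), gives
\[
p_\tau(y)\ge\nu(B_N)\prod_{j=1}^{N-1}\mu(B_j)\ \exp\Big(-\frac{(L+2\varepsilon)^2+o(1)}{4\tau}\Big)
\]
uniformly for $y\in B_0$. Here $\nu(B_N)>0$ and $L\le D(y)+2\varepsilon$. Cover $K$ by finitely many such balls $B_0$, and then let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
Fix $\theta\in(0,\frac12)$. By \eqref{eq:theta} and Lemma \ref{lem:var}, as $\tau\to0$,
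\begin{equation}\label{eq:K}
\int_K\exp\Big(\frac{(1-2\theta)E_\tau-D^2-(1+2\theta)\delta}{2\tau(1+\theta)}\Big)d\mu\le e^{o(1/\tau)} .
\end{equation}
On the set in \eqref{eq:ld}, the numerator is at least $\varepsilon-C'\theta$, where $C'=2\max_KD^2+4\delta+2\varepsilon$. By Markov's inequality, the left side of \eqref{eq:ld} is at most $-(\varepsilon-C'\theta)/(1+\theta)$. Let $\theta\to0$.

If $\delta=0$, Jensen's inequality in \eqref{eq:K} gives $(1-2\theta)\limsup_{\tau\to0}\int_KE_\tau\,d\mu\le\int_KD^2\,d\mu$. Since $\theta$ is arbitrary and $E_\tau\ge D^2$, we obtain convergence in $L^1(K)$. Convergence in probability follows by exhausting $\Omega$ with compact sets.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:time}]
Under both \eqref{eq:sat} and \eqref{eq:pi}, the state satisfies $dx/ds=-\sum_i(Y_i\log p_s)\,g_i$. The two controllers therefore trace the same curve, which ends in $S$ for almost every $x$. With $E_\tau$ the energy for $w=0$,
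\[
D\le T_\tau=\int_0^\tau\sqrt{1+|\nabla\log p_s|^2}\,ds\le\tau+\int_0^1|\pi|\,dt\le\tau+\sqrt{E_\tau}.
\]
For $\tau\le\varepsilon/2$, the inequality $T_\tau\ge D+\varepsilon$ implies $E_\tau\ge D^2+\varepsilon^2/4$. Apply \eqref{eq:ld}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:regret}]
We may assume $\mathrm{KL}(\rho_1|\hat p)<\infty$. Put $\mathcal H(t)=\int\rho_t\log\rho_t\,d\mu$, so that $\mathcal H'=\int v\cdot\nabla\rho_t\,d\mu$. For $\eta>0$ let $f=\log(p_{\tau(1-t)}+\eta)$. It solves $\partial_tf=-\tau(\Delta f+|\nabla f|^2)$. Hence
\begin{align*}
\frac d{dt}\int f\rho\,d\mu&=\int\big(-\tau|\nabla f|^2\rho+\nabla f\cdot(\rho v+\tau\nabla\rho)\big)\,d\mu\\
&\le\frac1{4\tau}\int_{\rho>0}\Big(|v|^2\rho+\tau^2\frac{|\nabla\rho|^2}\rho\Big)d\mu+\frac12\mathcal H' .
\end{align*}
Let $B$ be the integral of $|v|^2\rho+\tau^2|\nabla\rho|^2/\rho$ over time and space. As $t\to1$, $f\to\log(p_0+\eta)$ in $L^2$. Integrating in $t$ and letting $\eta\to0$ gives
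\[
-4\tau\int\rho_0\log p_\tau\,d\mu\le B+2\tau\big(\mathcal H(1)-\mathcal H(0)\big)-4\tau\int\rho_1\log p_0\,d\mu .
\]
On the other hand, \eqref{eq:main} and Jensen's inequality for the measure $\rho_0\mu$ give
\[
\int E\rho_0\,d\mu\le\delta-4\tau\int\rho_0\log p_\tau\,d\mu+2\tau\mathcal H(0)+2\tau\log\|p_0\|_2^2 .
\]
Combining the two yields $\int E\rho_0\,d\mu\le B+\delta+2\tau\,\mathrm{KL}(\rho_1|\hat p)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:iso}]
Choose a unit vector $\xi$ orthogonal to all $g_i(x_0)$, and let $h(x)=\xi\cdot(x-x_0)$. Along trajectories, $|\frac d{dt}h|\le C|x-x_0||u|$. Up to time $\sigma$, reflected and free Brownian motion agree except with probability $O(e^{-c/\sigma})$. So for some $c_0>0$, as $t\to1$,
\[
\mathbb E|h(x(t))|=(c_0+o(1))\sqrt{\sigma(t)},\qquad\mathbb E|x(t)-x_0|^2\le C\sigma(t).
\]
Let $I_j$ be a time interval on which $\sigma$ decreases from $4^{-j}$ to $4^{-j-1}$. For large $j$, the Cauchy--Schwarz inequality gives
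\[
\tfrac14c_0\,2^{-j}\le C\,2^{-j}\int_{I_j}(\mathbb E|u|^2)^{1/2}\,dt .
\]
Summing over $j$ shows that $\int_0^1(\mathbb E|u|^2)^{1/2}dt=\infty$. Hence $\mathbb E\int_0^1|u|^2dt=\infty$.
\end{proof}

\end{document}
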